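# HOW LARGE MUST THE PARAMETER OF THE IMPLICIT LAGRANGIAN BE FOR A LINEAR COMPLEMENTARITY PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facchinei and Kanzow [*Journal of Optimization Theory and Applications, Vol. 92, pp. 99–115, 1997*] characterized, point by point, those unconstrained and bound constrained stationary points of the implicit Lagrangian which solve a complementarity problem. If the Jacobians are P-matrices, all of them do, whatever the parameter $\alpha>1$. We determine how much further one can go, for solvable linear complementarity problems, by adapting $\alpha$ to the data $(q,A)$. If the natural residual is not a global error bound, no parameter helps. In fact, every continuously differentiable, piecewise quadratic merit function of the pair $(x,Ax+q)$ then has nonglobal local minimizers. This covers every linear program with a nonempty and bounded primal-dual solution set. For row sufficient matrices it is the only obstruction. We then classify all matrices. For Gaussian $q$, the probability that the problem is solvable and has a stationary point which is not a solution is zero for P-matrices, of exact order $1/\alpha$ for the other row sufficient $R_0$-matrices, and bounded away from zero otherwise. Finally we consider strictly convex quadratic programs for which a large parameter does work. The value required can be exponential in the dimension for bounded integer data, and deciding whether a fixed rational $\alpha$ suffices is strongly coNP-complete. All results hold for both reformulations.

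**Key words:** Linear complementarity problems, implicit Lagrangian, stationary points, row sufficient matrices, error bounds, lower bounds, NP-completeness.

**Abbreviated title:** Parameter of the Implicit Lagrangian.

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* LCP$(q,A)$ asks for a vector $x$ with

$$x\ge 0,\qquad y:=Ax+q\ge 0,\qquad x^Ty=0 .$$

Its solution set $S(q,A)$ is the zero set of the *natural residual* $r(x):=\min\{x,y\}$. It is also the zero set of the *implicit Lagrangian* of Mangasarian and Solodov [18], the nonnegative and continuously differentiable function

$$M_\alpha(x):=\sum_{i=1}^n\varphi(x_i,y_i),$$

where $\alpha>1$ and

$$\varphi(a,b):=ab+\frac1{2\alpha}\left(\max{}^2\{0,a-\alpha b\}-a^2+\max{}^2\{0,b-\alpha a\}-b^2\right).$$

One may therefore try to solve LCP$(q,A)$ through

$$\min_{x\in X}M_\alpha(x),\qquad\text{where } X=\mathbb R^n\text{ or }X=\mathbb R^n_+ . \tag{1}$$

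A point $x\in X$ is *stationary* if $\nabla M_\alpha(x)^T(x'-x)\ge0$ for all $x'\in X$. We call a stationary point or a local minimizer *spurious* if it is not a solution.

Spurious stationary points were ruled out for positive definite Jacobians by Yamashita and Fukushima [22] and Kanzow [13], and for P-matrices by Jiang [12]. Facchinei and Kanzow [6] found a regularity condition which decides whether a given stationary point of (1) is a solution, and which is the same for the two choices of $X$. Pointwise criteria for the more general D-gap function were given later in [14, 15].

Monotone problems are not covered by the P-matrix result. A nonlinear counterexample appears in [22], and Geiger and Kanzow [10] observed failures on strictly convex quadratic programs. For row sufficient Jacobians, [6, Proposition 5.1] shows that a failure requires a singular principal submatrix. By contrast, the Fischer–Burmeister function works for all $P_0$-matrices [7].

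These results treat the parameter as given. The work closest to ours in varying it is that of Solodov and Tseng [21], who solve monotone variational inequalities on bounded sets by changing the parameters of the D-gap function during the iteration; see also [1]. Peng [19] showed that a large parameter makes $M_\alpha$ convex if $A$ is positive definite.

In this paper we study the *threshold*

$$\alpha_X(q,A):=\sup\big(\{1\}\cup\{\alpha>1 \mid (1)\text{ has a spurious stationary point}\}\big)$$

of a solvable problem. We prove three lower bounds, each with a corresponding upper bound.

First, the threshold is infinite whenever $r$ is not a global error bound, and no other continuously differentiable, piecewise quadratic merit function of $(x,y)$ does better. For row sufficient $A$, it is finite in all remaining cases.

Second, unless $A$ is both row sufficient and $R_0$, an open set of vectors $q$ defeats all parameters at once. If $A$ has both properties but is not a P-matrix, the Gaussian measure of the vectors $q$ which defeat $\alpha$ has exact order $1/\alpha$.

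Third, for row sufficient matrices and integer data of modulus at most $\Delta\ge2$, a finite threshold is at most $(n\Delta)^{O(n)}$, and for even $n\ge4$ it can be at least $\Delta^{n-2}$. Already for strictly convex quadratic programs, it is NP-hard to distinguish $\alpha_X=1$ from $\alpha_X\ge2^n$. The known hardness of recognizing P-matrices [5] concerns all vectors $q$ simultaneously. Ours concerns a single monotone problem whose solution is known.

Section 2 collects the tools. Section 3 proves the first lower bound and Section 4 its converse. Section 5 classifies the matrices, Section 6 treats the size and the complexity of the threshold, and Section 7 discusses the results.

Our notation is as follows. Norms are Euclidean, and inequalities and scalar functions act on vectors componentwise. We put $I:=\{1,\dots,n\}$, and $x_B$, $A_{BN}$ are the usual subvectors and submatrices. The empty matrix has determinant one. The vector of ones is $e$, the first unit vector is $e^1$, and the identity matrix is $\mathrm{Id}$. The letter $y$ always stands for $Ax+q$. Unless it is specified, $X$ is either one of the two sets in (1).

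## 2 Preliminaries

We use the following classes of matrices.

**Definition 2.1** *A matrix $A$ is*

*(a) a P-matrix ($P_0$-matrix) if all its principal minors are positive (nonnegative);*

*(b) row sufficient if $z_i[A^Tz]_i\le0$ for all $i$ implies $z_i[A^Tz]_i=0$ for all $i$;*

*(c) an $R_0$-matrix if $S(0,A)=\{0\}$.*

Positive semidefinite matrices are row sufficient, row sufficient matrices are $P_0$, and P-matrices are row sufficient and $R_0$. These facts and the next two can be found in [3].

**(F1)** If $A$ is $P_0$ and $R_0$, then LCP$(q,A)$ is solvable for every $q$. In particular, there is $d>0$ with $Ad>0$.

**(F2)** For $q$ outside a finite union of hyperplanes depending on $A$, the set $S(q,A)$ is finite, and every solution satisfies $x+y>0$ and $\det A_{BB}\ne0$, where $B$ is its support. We call such $q$ *generic*. If $A$ is $R_0$, the sum of $\operatorname{sign}\det A_{BB}$ over the solutions is the same for all generic $q$.

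If $A$ is $R_0$, the homogeneity of $r_0(x):=\min\{x,Ax\}$ gives a constant $\gamma$, depending only on $A$, such that

$$\|x\|\le\gamma\|r_0(x)\|\le\gamma(\|r(x)\|+\|q\|). \tag{2}$$

We also use the inequality $M_\alpha(x)\ge(1-1/\alpha)\|r(x)\|^2$ from [17].

Throughout the paper we write

$$\kappa:=\alpha-1/\alpha,\qquad \sigma(t):=\max\{\alpha t,\,t/\alpha\}.$$

Note that $\sigma(t)\ge t$, and that $\sigma(t)$ is nondecreasing in $\alpha$ for every fixed $t$.

**Lemma 2.2** *(a) If $a\ge\sigma(b)$, then $\varphi(a,b)=\kappa b^2/2$ and $\nabla\varphi(a,b)=(0,\kappa b)$. If $b\ge\sigma(a)$, then $\varphi(a,b)=\kappa a^2/2$ and $\nabla\varphi(a,b)=(\kappa a,0)$. At all other points the two partial derivatives have a positive product.*

*(b) On $\mathbb R^2_+$ we have $0\le\nabla\varphi(a,b)\le(b,a)$ and $\varphi(a,b)\le\min\{ab,\kappa b^2/2\}$.*

**Proof.** The signs of $a-\alpha b$ and $b-\alpha a$ divide the plane into four sectors. Two of them are $\{a\ge\sigma(b)\}$ and $\{b\ge\sigma(a)\}$, where the formulas follow by expansion. If both signs are negative, then $\nabla\varphi=(b-a/\alpha,\,a-b/\alpha)>0$. If both are positive, then $\nabla\varphi=(\alpha a-b,\,\alpha b-a)<0$. This proves (a) and the gradient bounds in (b).

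Hence, for $b\ge0$, the function $\varphi(\cdot,b)$ has slope in $[0,b]$ on $\mathbb R_+$. It vanishes at $a=0$ and equals $\kappa b^2/2$ for large $a$, which completes the proof. □

Let $S:=S(q,A)\ne\emptyset$. We say that $r$ is a *global error bound* if, for some $\tau>0$,

$$\operatorname{dist}(x,S)\le\tau\|r(x)\|\qquad\forall x\in\mathbb R^n. \tag{3}$$

By Robinson's theorem [20], such an estimate always holds on $\{x\mid \|r(x)\|\le\varepsilon\}$ for some $\varepsilon>0$. The global property was characterized by Gowda [11] and by Luo and Tseng [16]. The next lemma is essentially theirs, and we include its short proof.

**Lemma 2.3** *Let $S\neq\emptyset$.*

*(a) If $d\in S(0,A)$, then $r$ is bounded on every half-line with direction $d$. In particular, (3) fails if $S$ is bounded and $A$ is not $R_0$.*

*(b) If (3) fails for every $\tau$, there is a nonzero $d\in S(0,A)$ such that $S$ contains no half-line with direction $d$. In particular, (3) holds for some $\tau$ if $A$ is $R_0$.*

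**Proof.** Since $r_0(td)=0$ for $t\ge0$, we have $|r_i(x+td)|\le\max\{|x_i|,|y_i|\}$. This gives (a).

For (b), suppose that every nonzero $d\in S(0,A)$ is the direction of a half-line in $S$. The set $S$ is a finite union of nonempty polyhedra, and $d$ is then a recession direction of one of them. Therefore $\operatorname{dist}(d,S)\le\gamma_1$ for all $d\in S(0,A)$, where $\gamma_1$ is the largest distance of these polyhedra from the origin.

Robinson's theorem and homogeneity give $\operatorname{dist}(x,S(0,A))\le\gamma_2\|r_0(x)\|$ for all $x$. Thus

$$\operatorname{dist}(x,S)\le\gamma_1+\gamma_2\|q\|+\gamma_2\|r(x)\|.$$

This yields (3) where $\|r(x)\|\ge\varepsilon$, and Robinson's theorem yields it elsewhere. □

Our examples come from convex quadratic programs

$$\min\ \tfrac12\xi^TQ\xi+c^T\xi\quad\text{subject to}\quad C\xi\ge b,\ \ \xi\ge0, \tag{4}$$

with $Q$ symmetric and positive semidefinite. Their KKT conditions form the monotone problem with

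$$x=\begin{pmatrix}\xi\\ \mu\end{pmatrix},\qquad A=\begin{pmatrix}Q&-C^T\\ C&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}. \tag{5}$$

## 3 Problems for Which No Parameter Works

We call a function *piecewise quadratic* if its domain is a finite union of closed polyhedra on each of which it is a polynomial of degree at most two. By a *merit function of the pair* $(x,y)$ we mean a function $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ which vanishes exactly at the pairs whose componentwise minimum is zero. The function $\sum_i\varphi(x_i,y_i)$ has both properties. In the next result $\Phi$ need not be separable, and it may be chosen with knowledge of $A$ and $q$.

**Theorem 3.1** *Let $A$ be arbitrary, and assume that LCP$(q,A)$ is solvable but $r$ is not a global error bound. Let $\Phi$ be any continuously differentiable, piecewise quadratic merit function of the pair. Then $f(x):=\Phi(x,Ax+q)$ has a half-line of spurious local minimizers on $X$. In particular, so does $M_\alpha$ for every $\alpha>1$.*

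**Proof.** The gradient of $\Phi$ is continuous and piecewise affine, so it has a global Lipschitz constant $L$. Both $\Phi$ and $\nabla\Phi$ vanish at $(x-r(x),y-r(x))$. Hence $0\le f(x)\le L\|r(x)\|^2$. Take $d$ from Lemma 2.3 (b). Then $f$ is bounded on all half-lines with direction $d$. Since $d\ge0$, such a half-line stays in $X$ if it starts there.

Write $X$ as a finite union of nonempty closed polyhedra on which $f$ is quadratic. Call one of them *long* if it has $d$ as a recession direction. A polyhedron which is not long meets every half-line with direction $d$ in a bounded set. Consequently the union $U$ of the long polyhedra is nonempty. For $x\in U$, the function $t\mapsto f(x+td)$ is a bounded polynomial on $\mathbb R_+$, and is therefore constant.

By the Frank–Wolfe theorem [8], a quadratic function which is bounded below on a nonempty polyhedron attains its infimum there. So $f$ has a minimizer $x^0$ on $U$, and every $x^0+td$ with $t\ge0$ is also a minimizer on $U$. The minimum is positive, because $S(q,A)$ contains no such half-line.

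For large $t$, the point $x^0+td$ belongs to long polyhedra only. As the others are closed, $U$ contains a neighborhood of this point in $X$. The point is thus a local minimizer on $X$. □

The hypothesis holds for some of the most common complementarity problems.

**Corollary 3.2** *Assume that the convex program (4) has a nonempty and bounded set of KKT pairs. If $Q=0$, or if the feasible set is bounded, then the conclusion of Theorem 3.1 holds for (5).*

**Proof.** By Lemma 2.3 (a), it is enough to show that $A$ is not $R_0$. Otherwise (F1) gives $d=(\xi,\mu)>0$ with $Ad>0$. Then $\xi^TQ\xi=d^TAd>0$, so $Q\ne0$. Moreover $\xi>0$ and $C\xi>0$, so the feasible set is unbounded. □

## 4 Row Sufficient Problems

We now show that, for row sufficient matrices, Theorem 3.1 describes the only obstruction. For $B\subseteq I$ and $N:=I\setminus B$, define the affine maps $\rho^B,w^B:\mathbb R^n\to\mathbb R^n$ and the convex function $h_B$ by

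$$\rho^B(x):=(y_B,x_N),\qquad w^B(x):=(x_B,y_N),\qquad h_B(x):=\tfrac12\|\rho^B(x)\|^2 .$$

Then

$$\nabla h_B(x)=\left(A_{BB}^Ty_B,\ \ x_N+A_{BN}^Ty_B\right), \tag{6}$$

where $A_{BN}^T$ is the transpose of $A_{BN}$. The following condition will be central:

$$w^B(x)\ge\sigma(\rho^B(x)). \tag{7}$$

Part (b) of the next lemma refines the argument of [6, Proposition 5.1] and extends it to the constrained case.

**Lemma 4.1** *(a) Let $A$ be arbitrary and let $x\in X$ satisfy (7). Then $r(x)=\rho^B(x)$, and $x$ is stationary if and only if it minimizes $h_B$ on $X$. In that case $x$ is a local minimizer of (1), provided that all inequalities in (7) are strict.*

*(b) Let $A$ be row sufficient, let $x$ be stationary, and put $B:=\{i\mid x_i>y_i\}$. Then (7) holds and $A_{BB}^Ty_B=0$. If $x$ is spurious, then $B\neq\emptyset$ and $y_B\ne0$, so that $A_{BB}$ is singular.*

**Proof.** (a) The first claim follows from $\sigma(t)\ge t$. By Lemma 2.2, we have $M_\alpha=\kappa h_B$ and $\nabla M_\alpha=\kappa\nabla h_B$ wherever (7) holds. Since $h_B$ is convex, the other claims follow.

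(b) Let $(u_i,z_i):=\nabla\varphi(x_i,y_i)$ and $\lambda:=\nabla M_\alpha(x)=u+A^Tz$. For both choices of $X$ we have $\lambda\ge0$ and $\lambda_ix_i=0$ for all $i$. If $\lambda_i>0$, then $x_i=0$, and Lemma 2.2 gives $z_i=\kappa\min\{y_i,0\}\le0$. Hence

$$z_i[A^Tz]_i=z_i\lambda_i-z_iu_i$$

is a sum of two nonpositive terms. By row sufficiency, both vanish for every $i$.

From $z_iu_i=0$ and Lemma 2.2 we get $x_i\ge\sigma(y_i)$ or $y_i\ge\sigma(x_i)$. Since $\sigma(t)\ge t$, this is (7). In particular, $z_B=\kappa y_B$ and $\lambda=\kappa\nabla h_B(x)$.

If $\lambda_i>0$ for some $i\in B$, then $y_i<x_i=0$, contrary to $z_i\lambda_i=0$. So $\lambda_B=0$, which is $A_{BB}^Ty_B=0$. Finally, if $B=\emptyset$ or $y_B=0$, then (6) gives $\lambda_N=\kappa x_N$. Now $\lambda_ix_i=0$ forces $x_N=0$, and $r(x)=0$. □

Condition (7) becomes weaker as $\alpha$ decreases, while $h_B$ does not depend on $\alpha$. For row sufficient $A$, spurious stationary points therefore exist for *all* $\alpha\in(1,\alpha_X)$.

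**Theorem 4.2** *Let $A$ be row sufficient and LCP$(q,A)$ solvable. The following are equivalent:*

*(a) for some $\alpha>1$, every stationary point of (1) is a solution;*

*(b) $\alpha_X(q,A)<\infty$;*

*(c) the natural residual is a global error bound.*

*If (3) holds, and $\nu\ge0$ satisfies $v^TAv\ge-\nu\|v\|^2$ for all $v$, then*

$$\alpha_X(q,A)\le\max\{1,\ (1+\|A\|)\tau+\nu\tau^2\}. \tag{8}$$

**Proof.** Clearly (b) implies (a), and (a) implies (c) by Theorem 3.1. It remains to prove (8).

Let $x$ be a spurious stationary point, let $\bar x$ be a nearest solution, and put $v:=x-\bar x$. Take $B$ from Lemma 4.1 (b). Write $\rho,w$ and $\bar\rho,\bar w$ for the values of $\rho^B,w^B$ at $x$ and at $\bar x$. Then $\rho=r(x)\ne0$, $w\ge\alpha\rho$, $\bar\rho\ge0$ and $\bar w^T\bar\rho=0$.

Stationarity in the direction $\bar x-x$ gives $\rho^T(\bar\rho-\rho)\ge0$. Moreover,

$$v^TAv=(w-\bar w)^T(\rho-\bar\rho)=(w-\bar w)^T\rho-w^T\bar\rho .$$

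Combining these facts, we obtain

$$\alpha\|\rho\|^2\le\alpha\rho^T\bar\rho\le w^T\bar\rho=(w-\bar w)^T\rho-v^TAv\le(1+\|A\|)\|v\|\,\|\rho\|+\nu\|v\|^2 .$$

Since $\|v\|\le\tau\|\rho\|$, the bound (8) follows. □

Thus the constrained and the unconstrained thresholds are finite together. They can nevertheless be arbitrarily far apart, although the pointwise criterion of [6] is the same for both.

**Example 4.3** For $k>1$, let

$$A=\begin{pmatrix}2k&-1\\1&0\end{pmatrix},\qquad q=\begin{pmatrix}k\\1\end{pmatrix}.$$

By Lemma 4.1, only $B=\{2\}$ can produce a spurious stationary point, and $2h_B=x_1^2+(x_1+1)^2$. On $\mathbb R^2$ the minimizers have $x_1=-1/2$, and (7) reads $\alpha/2\le x_2\le1/(2\alpha)$, which is impossible. On $\mathbb R^2_+$ they have $x_1=0$, and (7) reads $\alpha\le x_2\le k$. Adding the constraints thus raises the threshold from $1$ to $k$.

## 5 A Classification of Matrices

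We now fix $A$ and let $q$ vary. Let $\mathcal B_\alpha$ be the set of those $q$ for which LCP$(q,A)$ is solvable and (1) has a spurious stationary point. This set is semialgebraic, and we denote its standard Gaussian measure by $\beta(\alpha)$.

We first need a structural lemma. It is in the spirit of the reduction of sufficiency to submatrices of order two by Cottle and Guu [2].

**Lemma 5.1** *Let $A$ be a $P_0$-matrix which is not row sufficient. There is a partition $I=B\cup\{j\}\cup N$ such that the $n-1$ linear forms $[Ax]_i$ $(i\in B)$ and $x_i$ $(i\in N)$ are linearly independent, and their span contains both $x_j$ and $[Ax]_j$.*

**Proof.** For $z\in\mathbb R^n$ write $u:=-A^Tz$ and $E(z):=\{i\mid z_iu_i>0\}$. Call $z$ a *witness* if $z_iu_i\ge0$ for all $i$ and $E(z)\ne\emptyset$. Witnesses exist by assumption. Choose a witness $z^*$ for which $E:=E(z^*)$ has the least cardinality and, subject to this, the support $D$ has the least cardinality. Fix $j\in E$.

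Let $\Lambda$ be the diagonal matrix with entries $\Lambda_i:=u_i^*/z_i^*\ge0$, $i\in D$. Then $(A_{DD}^T+\Lambda)z^*_D=0$. As a function of $\Lambda_j$ alone, $\det(A_{DD}^T+\Lambda)$ is affine, and its coefficients are nonnegative because $A$ is $P_0$. It vanishes at a positive value, so it vanishes identically. Hence the subspace

$$V:=\{z\mid z_i=0\ (i\notin D),\ \ u_i=\Lambda_iz_i\ (i\in D\setminus\{j\})\}$$

contains, for every real $t$, a nonzero vector with $u_j=tz_j$. The minimality of $|E|$ gives

$$z\in V,\ \ z_ju_j=0\quad\Longrightarrow\quad z_i=0\ \text{ for all } i\in E\setminus\{j\}. \tag{9}$$

We claim that $z\mapsto(z_j,u_j)$ is injective on $V$. A nonzero $z$ in its kernel vanishes on $E$ by (9). Then each $z^*-tz$ is a witness with the same set $E$, and a suitable $t$ reduces the support, a contradiction.

The image of this map therefore contains $(1,t)$ for every $t$, so the map is a bijection onto $\mathbb R^2$. Let $z^1,z^2\in V$ correspond to $(1,0)$ and $(0,1)$. By (9) they vanish on $E\setminus\{j\}$, and so does their linear combination $z^*$. Thus $E=\{j\}$. With $B:=D\setminus\{j\}$ and $N:=I\setminus D$, we have $V=\{z\mid u_B=0,\ z_N=0\}$.

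For $z\in V$, the identity $z^TAx+u^Tx=0$ becomes

$$z_j[Ax]_j+u_jx_j+z_B^T[Ax]_B+u_N^Tx_N=0\qquad\forall x .$$

Taking $z^1$ and $z^2$ proves the assertion on the span. Conversely, a linear relation among the $n-1$ forms defines an element of $V$ with $z_j=u_j=0$. By injectivity, the relation is trivial. □

Part (a) of the following theorem is known [12, 6] and is listed to complete the picture.

**Theorem 5.2** *(a) If $A$ is a P-matrix, then $\mathcal B_\alpha=\emptyset$ for all $\alpha>1$.*

*(b) If $A$ is row sufficient and $R_0$, but not a P-matrix, there are constants $\gamma',\gamma''>0$, depending only on $A$, such that*

$$\gamma'/\alpha\le\beta(\alpha)\le\gamma''/\alpha\qquad\forall\alpha>1 .$$

*(c) For every other matrix, $\bigcap_{\alpha>1}\mathcal B_\alpha$ has nonempty interior.*

**Proof of (b).** All problems are solvable by (F1). For each $B$ with $A_{BB}$ singular, fix a unit vector $p=p^B$ with $A_{BB}^Tp=0$. The constants $\gamma_i$ below depend only on $A$.

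*Upper bound.* Let $x$ be a spurious stationary point. Take $B$ from Lemma 4.1 (b), and put $\rho:=\rho^B(x)$ and $w:=w^B(x)$. With $d$ from (F1), stationarity in the direction $d$ gives

$$\rho_B^T[Ad]_B+\rho_N^Td_N\ge0 .$$

All the weights are positive, so the negative part of $\rho$ is bounded by a multiple of its positive part. Using $w\ge\alpha\rho$ and then (2), we get

$$\|\rho\|\le\gamma_1\|\max\{\rho,0\}\|\le\gamma_1\|w\|/\alpha\le\gamma_2(\|\rho\|+\|q\|)/\alpha .$$

For $\alpha\ge2\gamma_2$, this gives $\|\rho\|\le2\gamma_2\|q\|/\alpha$. Since $q_B=\rho_B-A_{BB}x_B-A_{BN}\rho_N$, it follows that

$$|p^Tq_B|\le\gamma_3\|q\|/\alpha .$$

For each of the finitely many sets $B$, this event has Gaussian measure $O(1/\alpha)$. Smaller values of $\alpha$ are covered by enlarging $\gamma''$.

*Lower bound.* Since $A$ is $P_0$ but not P, there is a minimal set $B$ with $A_{BB}$ singular. This submatrix has rank $|B|-1$. Put $g:=-A_{BN}^Tp$. Let $s:=g$ if $X=\mathbb R^n$, and $s:=\max\{g,0\}$ if $X=\mathbb R^n_+$. For $w\in[1,2]^n$ and $0<t\le1/(\alpha\|(p,s)\|)$, define

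$$x_B:=w_B,\quad x_N:=ts,\quad y_B:=tp,\quad y_N:=w_N,\quad q:=y-Ax .$$

Then $x\in X$ and (7) holds. By (6) we have $\nabla h_B(x)=t(0,s-g)$, so $x$ minimizes $h_B$ on $X$. As $y_B\ne0$, Lemma 4.1 (a) shows that $q\in\mathcal B_\alpha$.

The vector $q$ is linear in $(w,t)$. For $t=0$, the map $w\mapsto q=(-A_{BB}w_B,\ w_N-A_{NB}w_B)$ has rank $n-1$, and its range is the hyperplane $p^Tq_B=0$. In general, $p^Tq_B=t(1+\|s\|^2)$. These vectors $q$ therefore fill a prism with a fixed $(n-1)$-dimensional base and height proportional to $1/\alpha$. The prism lies in a ball independent of $\alpha$, and the bound follows.

**Proof of (c).** We distinguish three cases.

*Case 1: $A$ is not $R_0$.* For generic $q>0$, the solution set is finite and contains $0$. Lemma 2.3 (a) and Theorem 3.1 apply.

*Case 2: $A$ is $R_0$ but not $P_0$.* Choose $B$ with $\det A_{BB}<0$. The generic $q$ having a solution with support $B$ form a nonempty open set, and this solution contributes $-1$ to the sum in (F2). For generic $q>0$, the solution $0$ contributes $+1$. Since the sum is constant, throughout one of these two open sets there are at least two solutions, and finitely many.

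Fix such a $q$ and any $\alpha$, and suppose that all stationary points are solutions. We use a standard mountain pass argument. Let $L$ be a Lipschitz constant of $\nabla M_\alpha$, and let $T(x)$ be the projection of $x-\nabla M_\alpha(x)/L$ onto $X$. The map $T$ is continuous, its fixed points are the stationary points, and

$$M_\alpha(T(x))\le M_\alpha(x)-\tfrac L2\|T(x)-x\|^2\qquad\forall x\in X .$$

By (2), the level sets of $M_\alpha$ are compact. Hence every orbit of $T$ accumulates at a solution.

Let $2\delta>0$ be smaller than the distance between any two solutions. Choose $\varepsilon>0$ so that $x\in X$ and $M_\alpha(x)<\varepsilon$ imply $\operatorname{dist}(x,S(q,A))<\delta/2$ and $\|T(x)-x\|<\delta/2$. The sets

$$U_{\bar x}:=\{x\in X\mid\|x-\bar x\|<\delta,\ M_\alpha(x)<\varepsilon\},\qquad\bar x\in S(q,A),$$

are disjoint, open in $X$ and invariant under $T$, and every orbit enters one of them. So the sets $\bigcup_{k\ge0}T^{-k}(U_{\bar x})$ partition $X$ into at least two nonempty open sets. This contradicts the connectedness of $X$.

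*Case 3: $A$ is $R_0$ and $P_0$, but not row sufficient.* Again all problems are solvable. Take the partition of Lemma 5.1, and put $\rho(x):=(y_B,x_N)\in\mathbb R^{n-1}$. The linear part of $\rho$ has a right inverse $G$, and

$$(x_j,y_j)=\pi+P\rho(x)\qquad\forall x,$$

where the matrix $P$ depends only on $A$, and $\pi\in\mathbb R^2$ depends linearly on $q$.

Let $K>0$ be a constant to be fixed below. Define $q^0:=y^0-Ax^0$, where

$$x^0_j=y^0_j=2,\qquad x^0_B=2Ke,\quad y^0_B=0,\qquad x^0_N=0,\quad y^0_N=2Ke .$$

For all $q$ in a neighborhood of $q^0$, the point $\hat x:=x^0-G\rho(x^0)$ and $\hat y:=A\hat x+q$ satisfy

$$\rho(\hat x)=0,\qquad\hat x_B>Ke,\qquad\hat y_N>Ke,\qquad\pi=(\hat x_j,\hat y_j)\in(1,3)^2 .$$

Fix such a $q$ and any $\alpha>1$. Let $\Omega:=\mathbb R^{n-1}$ if $X=\mathbb R^n$, and $\Omega:=\{\rho\mid\rho_N\ge0,\ [\pi+P\rho]_1\ge0\}$ otherwise. This closed convex set contains $0$ and $\rho(X)$. Let $\rho^*$ minimize over $\Omega$ the coercive function

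$$\psi(\rho):=\varphi(\pi+P\rho)+\tfrac\kappa2\|\rho\|^2 .$$

Since $\varphi(\pi)>0$, the function $\psi$ is positive everywhere.

We claim that $\alpha\|\rho^*\|\le\gamma_0$ for a constant $\gamma_0$ depending only on $P$. From $\psi(\rho^*)\le\varphi(\pi)$ and Lemma 2.2 (b), we have

$$\|\rho^*\|\le\min\{3,\sqrt{18/\kappa}\}.$$

So there is $\alpha_0\ge2$, depending only on $P$, such that $\pi+P\rho^*\in[0,4]^2$ whenever $\alpha\ge\alpha_0$. On this square $\|\nabla\varphi\|\le6$, and the optimality condition $\nabla\psi(\rho^*)^T\rho^*\le0$ gives $\kappa\|\rho^*\|\le6\|P\|$. Since $\kappa\ge3\alpha/4$ for $\alpha\ge2$, the claim holds with $\gamma_0:=\max\{3\alpha_0,8\|P\|\}$.

Now take $K:=\gamma_0(1+\|G\|+\|AG\|)$, which depends only on $A$, and put $x^*:=\hat x+G\rho^*$. Then $\rho(x^*)=\rho^*$, and all components of $x^*_B$ and $y^*_N$ exceed $\gamma_0$, whereas $\sigma(\rho^*)\le\gamma_0e$. Hence $x^*\in X$, and Lemma 2.2 (a) gives $M_\alpha(x)=\psi(\rho(x))$ near $x^*$. So $x^*$ is a spurious local minimizer. □

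Together with Theorem 4.2 and Lemma 2.3 (b), this identifies the exact reach of the implicit Lagrangian.

**Corollary 5.3** *Some single parameter excludes spurious stationary points for all solvable problems with matrix $A$ if and only if $A$ is a P-matrix. If the parameter may depend on $q$, this is possible if and only if $A$ is row sufficient and $R_0$.*

The second statement is a counterpart of a theorem of Cottle, Pang and Venkateswaran [4]. They showed that $A$ is row sufficient exactly when, for every $q$, all KKT points of $\min\{x^Ty\mid x\ge0,\ y\ge0\}$ are solutions.

## 6 Size and Complexity of the Threshold

The lower bounds of this section hold for very favorable instances. We call (5) a *well-posed quadratic instance* if $Q$ is positive definite, $A$ is $R_0$, and there is exactly one solution, which satisfies $x+y>0$. The threshold of such an instance is finite by Theorem 4.2.

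If $Q$ is positive definite, every element of $S(0,A)$ has $\xi^TQ\xi=x^TAx=0$, and hence $\xi=0$. So $A$ is $R_0$ as soon as

$$\mu\ge0,\ \ C^T\mu\le0\quad\Longrightarrow\quad\mu=0 . \tag{10}$$

**Theorem 6.1** *Consider data $(q,A)$ with integer entries of modulus at most $\Delta$, where $\Delta\ge2$ is an integer.*

*(a) For every even $n\ge4$, there is a well-posed quadratic instance with a point which is a spurious local minimizer of (1) for all $1<\alpha\le\Delta^{n-2}$.*

*(b) If $A$ is row sufficient and $\alpha_X(q,A)$ is finite, then $\alpha_X(q,A)\le(n\Delta)^{O(n)}$, with an absolute constant in the exponent.*

**Proof.** (a) Let $n=2m$, $Q=\mathrm{Id}$, $c=0$ and $b=e^1$. Let $C\in\mathbb R^{m\times m}$ have ones on the diagonal, $-\Delta$ on the first subdiagonal, and zeros elsewhere. Then $C^{-1}\ge0$, which gives (10). The vectors

$$\bar\xi:=C^{-1}e^1=(1,\Delta,\dots,\Delta^{m-1})^T,\qquad\bar\mu:=C^{-T}\bar\xi>0$$

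form a solution with $y=0$. It is unique, since $\xi$ is unique by strict convexity and then determines $\mu$. Put $W:=\bar\mu_1=\|\bar\xi\|^2>\Delta^{n-2}$. Since $C^Te^1=e^1$, the point

$$x:=\tfrac12(\bar\xi,\ \bar\mu-We^1)\ge0\qquad\text{has}\qquad y=\tfrac12(We^1,\ -e^1).$$

Let $N$ consist of the index of $\xi_1$ alone. The pairs $(w_i^B,\rho_i^B)$ are $(W/2,1/2)$ for $\xi_1$ and $(0,-1/2)$ for $\mu_1$. All other pairs have $w^B_i>0=\rho_i^B$. So (7) holds strictly for $\alpha<W$.

On all of $\mathbb R^n$ we have $2h_B\ge\xi_1^2+(\xi_1-1)^2\ge1/2$, with equality at $x$. Lemma 4.1 (a) now gives the assertion.

(b) Let $x$ be a spurious stationary point for $\alpha$. Take $B$ from Lemma 4.1 (b), and put $\rho^*:=\rho^B(x)\ne0$. Write $\rho^B(x)=Hx+\rho^B(0)$. Let $J:=I$ if $X=\mathbb R^n$, and let $J$ be the support of $x$ otherwise.

By optimality, $\rho^*$ is the projection of $\rho^B(0)$ onto the orthogonal complement of the columns of $H$ indexed by $J$. By Cramer's rule, its entries have numerators and a common denominator of modulus at most $(n\Delta)^{O(n)}$. Consider the polyhedron

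$$Z:=\{(x',s,t)\mid x'\in X,\ \rho^B(x')=\rho^*,\ w^B(x')\ge s\rho^*,\ w^B(x')\ge t\rho^*,\ s\ge0,\ 0\le t\le1\}.$$

It contains $(x,\alpha,1/\alpha)$. It contains no line, because $\rho^B$ and $w^B$ together determine $x'$. The vector $\rho^*$ enters only two columns and the right-hand side of its description. So Cramer's rule gives $\Gamma=(n\Delta)^{O(n)}$ such that every nonzero coordinate of a vertex has modulus in $[1/\Gamma,\Gamma]$.

Suppose that $\alpha>\Gamma$. Finite extrema of linear functions on $Z$ are attained at vertices. Hence the minimum of $t$ is zero, and $s$ is unbounded above. A recession direction increasing $s$ leaves $t$ unchanged, since $0\le t\le1$. So $Z$ contains points $(x',s,0)$ with arbitrarily large $s$.

Such an $x'$ minimizes $h_B$ on $X$ and satisfies $w^B(x')\ge\max\{s\rho^*,0\}$, which implies (7) for the parameter $s$. By Lemma 4.1 (a), the threshold is infinite. □

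Our last result shows that, unless $\mathrm P=\mathrm{NP}$, no efficiently checkable condition on the data can be necessary and sufficient for all stationary points to be solutions.

**Theorem 6.2** *Restrict the input to well-posed quadratic instances with integer data.*

*(a) For every fixed rational $\alpha>1$, deciding whether all stationary points of (1) are solutions is strongly coNP-complete.*

*(b) With the data written in binary, it is NP-hard to distinguish $\alpha_X(q,A)=1$ from $\alpha_X(q,A)\ge2^n$.*

*Both statements remain true if the solution is supplied with the input.*

**Proof.** A spurious stationary point can be certified by listing the sector of each pair $(x_i,y_i)$, the active constraints of $X$, and the signs of one noncomplementary pair. What remains is a system of linear equations and weak or strict linear inequalities, which can be tested in polynomial time. This gives membership in coNP.

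For hardness we use the NP-complete problem Exact Cover by 3-Sets [9]. Given three-element subsets $T_1,\dots,T_k$ of $\{1,\dots,m\}$, it asks whether some of them partition this set.

*The instance.* Let $\theta$ be a positive integer. In (4), take variables $\xi_0,\dots,\xi_m$, the data

$$c:=0,\qquad Q:=\theta\big((2m+3)\,\mathrm{Id}-2ee^T\big),$$

and the following constraints, numbered $0,1,\dots,k$:

$$\xi_0+3\sum_{j=1}^m\xi_j\ge1,\qquad\sum_{j\in T_l}\xi_j\ge0\quad(l=1,\dots,k).$$

Direct multiplication shows that

$$Qe=\theta e,\qquad Q^{-1}=\frac{\mathrm{Id}+2ee^T}{\theta(2m+3)} .$$

Thus $Q$ is positive definite, and

$$Q\xi\ge0,\ \ \xi\ne0\quad\Longrightarrow\quad\xi>0\ \text{ and }\ \tfrac23\xi_0\le\xi_j\le\tfrac32\xi_0\ \text{ for all }j . \tag{11}$$

The matrix $C$ is nonnegative and has no zero row, so (10) holds. The optimal $\xi$ is the positive multiple of $Q^{-1}(1,3,\dots,3)^T$ which makes constraint $0$ active. No other constraint is active, and $\mu_0>0$. The instance is therefore well-posed, and its solution is explicit.

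*An exact cover gives a spurious local minimizer for every $\alpha<\theta/6$.* Let $\{T_l\mid l\in J\}$ be an exact cover, and let $t:=1/(3m+2)$. Put

$$\xi:=te,\qquad\mu_0:=\theta t/6,\qquad\mu_l:=\theta t/2\ \ (l\in J),\qquad\mu_l:=0\ \text{ otherwise}.$$

The pairs $(x_i,y_i)$ and our choice of $B$ and $N$ are as follows.

| variable | $x_i$ | $y_i$ | index set |
|---|---|---|---|
| $\xi_0$ | $t$ | $5\theta t/6$ | $N$ |
| $\xi_j$, $j\ge1$ | $t$ | $0$ | $B$ |
| $\mu_0$ | $\theta t/6$ | $-t$ | $B$ |
| $\mu_l$, $l\in J$ | $\theta t/2$ | $3t$ | $B$ |
| all other $\mu_l$ | $0$ | $3t$ | $N$ |

For $\alpha<\theta/6$, condition (7) holds strictly. By (6), the derivative of $h_B$ is $t-t=0$ with respect to $\xi_0$, and $-3t+3t=0$ with respect to each other $\xi_j$. The derivatives with respect to $\mu$ also vanish. Lemma 4.1 (a) applies.

*A spurious stationary point for any $\alpha>1$ gives an exact cover.* Let $x=(\xi,\mu)$ be such a point, and take $B$ from Lemma 4.1 (b). The vector $z:=(y_B,0_N)$ is nonzero and satisfies $z^TAz=0$. Since $Q$ is positive definite, $z=(0,\zeta)$ in the block form (5), with $\zeta\ne0$. Write $(0_B,x_N)=(\eta,\eta')$ in the same block form. Then

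$$\nabla h_B(x)=(\eta+C^T\zeta,\ \eta').$$

This gradient is nonnegative, and its componentwise product with $x$ is zero. As $\eta'_l\in\{0,\mu_l\}$, we get $\eta'=0$.

It follows that $\mu\ge\zeta$, since $\mu_l>\zeta_l$ for indices in $B$, and both vanish for indices in $N$. Similarly $Q\xi-C^T\mu\ge\eta$: both sides vanish for indices in $B$, and for indices in $N$ this is $y_i\ge x_i$. Since $C\ge0$, we conclude that

$$Q\xi\ge\eta+C^T\zeta\ge0 . \tag{12}$$

Note that $\eta_j\in\{0,\xi_j\}$, and that $\zeta_l\in\{0,\sum_{j\in T_l}\xi_j\}$ for $l\ge1$. If $\xi=0$, all these numbers vanish, and (12) forces $\zeta_0=0$, contrary to $\zeta\ne0$. So (11) applies. In particular $\xi>0$, whence

$$\eta+C^T\zeta=0 . \tag{13}$$

Here $\eta\ge0$, $\zeta_l\ge0$ for $l\ge1$, and $\zeta\neq0$. Therefore $\zeta_0<0$, and component $0$ of (13) gives $-\zeta_0=\eta_0=\xi_0$. With $J:=\{l\ge1\mid\zeta_l>0\}$, the other components read

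$$\eta_j+\sum_{l\in J:\ j\in T_l}\zeta_l=3\xi_0\qquad(j=1,\dots,m).$$

By (11), we have $0\le\eta_j\le\frac32\xi_0$, and $\zeta_l\ge2\xi_0$ for $l\in J$. Each sum thus has exactly one term, so $J$ is an exact cover.

Choosing $\theta:=6\lceil\alpha\rceil+1$ gives polynomially bounded data and proves (a). Choosing $\theta:=6\cdot2^n$, where $n=m+k+2$, proves (b). □

## 7 Summary and Discussion

For linear complementarity problems, the P-matrix condition of [6, 12] cannot be weakened if one parameter is to serve all vectors $q$. If the parameter may depend on $q$, the condition can be weakened exactly to row sufficiency together with the $R_0$ property. The assumption of row sufficiency in [6, Proposition 5.1] is thus the right one.

The difficulty with monotone problems noted in [6, 10, 22] has, for solvable linear problems, two different forms. Without a global error bound, it is shared by all continuously differentiable, piecewise quadratic merit functions of the pair. With a global error bound, it disappears for large $\alpha$, but the value needed may be exponentially large and is NP-hard to estimate.

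The positive part of Theorem 4.2 does not extend to nonlinear monotone functions. Consider the example $F(x)=(x-1)^3-1$ of [22]. Since $F(x)=(x-2)(x^2-x+1)$, we have the global error bound $|\min\{x,F(x)\}|\ge\frac34|x-2|$. Yet $F(1)=-1$ and $F'(1)=0$, so $x=1$ is stationary for every $\alpha$ by Lemma 2.2.

We have not determined the optimal exponent in Theorem 6.1. Nor have we characterized the individual vectors $q$ with a finite threshold when $A$ is not row sufficient.

## References

[1] G. Bigi and M. Passacantando, *D-gap functions and descent techniques for solving equilibrium problems*, Journal of Global Optimization, Vol. 62, pp. 183–203, 2015.

[2] R.W. Cottle and S.-M. Guu, *Two characterizations of sufficient matrices*, Linear Algebra and its Applications, Vol. 170, pp. 65–74, 1992.

[3] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

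[4] R.W. Cottle, J.-S. Pang and V. Venkateswaran, *Sufficient matrices and the linear complementarity problem*, Linear Algebra and its Applications, Vol. 114/115, pp. 231–249, 1989.

[5] G.E. Coxson, *The P-matrix problem is co-NP-complete*, Mathematical Programming, Vol. 64, pp. 173–178, 1994.

[6] F. Facchinei and C. Kanzow, *On unconstrained and constrained stationary points of the implicit Lagrangian*, Journal of Optimization Theory and Applications, Vol. 92, pp. 99–115, 1997. Numbering follows the preprint *When are the (un)constrained stationary points of the implicit Lagrangian global solutions?*

[7] F. Facchinei and J. Soares, *A new merit function for nonlinear complementarity problems and a related algorithm*, SIAM Journal on Optimization, Vol. 7, pp. 225–247, 1997.

[8] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Research Logistics Quarterly, Vol. 3, pp. 95–110, 1956.

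[9] M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[10] C. Geiger and C. Kanzow, *On the resolution of monotone complementarity problems*, Computational Optimization and Applications, Vol. 5, pp. 155–173, 1996.

[11] M.S. Gowda, *An analysis of zero set and global error bound properties of a piecewise affine function via its recession function*, SIAM Journal on Matrix Analysis and Applications, Vol. 17, pp. 594–609, 1996.

[12] H. Jiang, *Unconstrained minimization approaches to nonlinear complementarity problems*, Journal of Global Optimization, Vol. 9, pp. 169–181, 1996.

[13] C. Kanzow, *Nonlinear complementarity as unconstrained optimization*, Journal of Optimization Theory and Applications, Vol. 88, pp. 139–155, 1996.

[14] G. Li and K.F. Ng, *Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems*, SIAM Journal on Optimization, Vol. 20, pp. 667–690, 2009.

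[15] M.H. Li, K.W. Meng and X.Q. Yang, *Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems*, arXiv:2212.02759, 2022.

[16] X.-D. Luo and P. Tseng, *On a global projection-type error bound for the linear complementarity problem*, Linear Algebra and its Applications, Vol. 253, pp. 251–278, 1997.

[17] Z.-Q. Luo, O.L. Mangasarian, J. Ren and M.V. Solodov, *New error bounds for the linear complementarity problem*, Mathematics of Operations Research, Vol. 19, pp. 880–892, 1994.

[18] O.L. Mangasarian and M.V. Solodov, *Nonlinear complementarity as unconstrained and constrained minimization*, Mathematical Programming, Vol. 62, pp. 277–297, 1993.

[19] J.-M. Peng, *Convexity of the implicit Lagrangian*, Journal of Optimization Theory and Applications, Vol. 92, pp. 331–341, 1997.

[20] S.M. Robinson, *Some continuity properties of polyhedral multifunctions*, Mathematical Programming Study, Vol. 14, pp. 206–214, 1981.

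[21] M.V. Solodov and P. Tseng, *Some methods based on the D-gap function for solving monotone variational inequalities*, Computational Optimization and Applications, Vol. 17, pp. 255–277, 2000.

[22] N. Yamashita and M. Fukushima, *On stationary points of the implicit Lagrangian for nonlinear complementarity problems*, Journal of Optimization Theory and Applications, Vol. 84, pp. 653–663, 1995.
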